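# On the amount of propensity score model selection that can be ignored in causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for exposure effects are often computed as if the propensity score were known, even when its covariates were selected from the data. Vansteelandt, Bekaert and Claeskens asserted that the resulting variance is conservative under local misspecification, and left coverage open. We show that the assertion is false for subset selection in general and true for convex penalties. We then determine how much selection is compatible with coverage for all outcome models, at confidence levels of at least 91.7%, when selection does not use the outcome. Among $q$ candidate covariates with joint noncentrality at most $m\le q$, the largest expected number of deletions that can be guaranteed is of order $\sqrt q$ for convex penalties, $q(m+\sqrt q)^{-1/6}$ for subset selection with refitting, and $q$ for unrestricted rules. The upper bounds hold for all designs. They are attained up to constants, for large $q$, in designs with bounded condition number. For orthogonal designs and $m=q$ we find the exact leading constant for subset selection. The results hold in the local large-sample limit of a logistic exposure model with $q$ fixed, and exactly in a normal linear exposure model with known variance and a constant effect.

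**Keywords:** Causal inference; Confounder selection; Coverage probability; Lasso; Model uncertainty; Propensity score.

## 1 Introduction

Most propensity score analyses involve a decision about which covariates to retain, and few account for that decision in the reported uncertainty. In a fixed and correctly specified model, it is safe to treat the fitted score as known, because efficient estimation of the score lowers the variance of the effect estimator [1]. The usual interval thus has some slack. We ask how much model selection this slack can absorb.

Vansteelandt, Bekaert and Claeskens [2, Section 2.6] studied the question in the local misspecification framework of Hjort and Claeskens [3]. Their main theoretical conclusion was that the variance which ignores both estimation and selection remains conservative. They noted that this does not imply coverage, for which they reported favourable simulations.

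Naive intervals after selection are known to fail in other settings [4,5]. Later work in causal inference has mostly restored validity by changing the analysis, through double selection, doubly robust estimation or debiasing under sparsity assumptions [6–10]. For a fixed model, the slack has been studied in growing dimension [11]. Closest to our question, Kaplan and Liu [12] show that slack in a standard error can absorb the bias of a normal estimator. They leave open the non-normal estimators that arise from data-driven weights. To our knowledge, none of this work determines how much selection the unmodified interval tolerates.

In Sections 2.1 and 2.2 we reduce coverage to a second-moment problem. In Section 2.3 we give counterexamples to the variance claim of [2], prove that claim for convex penalties, and identify exactly which such penalties preserve coverage. Section 3.1 contains the main result. It bounds the number of covariates that an outcome-free rule can delete, with matching lower bounds for well-conditioned designs. Section 3.2 describes the rules that attain the bounds, and Section 3.3 gives exact constants for significance testing in orthogonal designs. Proofs are in the Appendix.

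## 2 Model uncertainty

### 2.1 Setting

We observe $n$ independent copies of $(L,A,Y)$, with dichotomous exposure $A$ and outcome $Y$. The covariate vector $L=(L_1',L_2')'$ is bounded and $E(LL')$ is nonsingular. The $p$ components of $L_1$, which include an intercept, are always retained. The $q$ components of $L_2$ are candidates for deletion. We assume that
$$P(A=1|L)=\pi(L;\beta)=\operatorname{expit}(\beta_1'L_1+\beta_2'L_2).$$
An *outcome law* is any conditional law of $Y$ given $(A,L)$ with bounded fourth moment and positive variance. The target is $\tau^*=E\{E(Y|A=1,L)-E(Y|A=0,L)\}$, which is the average causal effect when $L$ suffices to control for confounding.

As in [2], we consider the inverse probability weighted (IPW) estimator and the G-estimator, with estimating functions
$$U(\tau,\beta)=\frac{AY}{\pi}-\frac{(1-A)Y}{1-\pi}-\tau\qquad\text{and}\qquad U(\tau,\beta)=(A-\pi)(Y-\tau A).$$
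For the G-estimator we restrict to outcome laws whose conditional effect is constant in $L$.

A *procedure* computes an estimate $\tilde\beta_2$ from the data $(A_i,L_i)$, and possibly from external random numbers $V$. It then maximizes the likelihood over $\beta_1$, giving $\tilde\beta$, and solves $\sum_iU_i(\hat\tau,\tilde\beta)=0$. The *naive interval* is
$$\hat\tau\pm z\hat v/\sqrt n,\qquad \hat v^2=\frac{n^{-1}\sum_iU_i^2(\hat\tau,\tilde\beta)}{\{n^{-1}\sum_i\partial U_i(\hat\tau,\tilde\beta)/\partial\tau\}^2},$$
where $z$ is the upper $\alpha/2$ standard normal quantile. We assume throughout that $z\ge\sqrt3$, which covers all levels of at least 91.7%. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

Under local misspecification, the true parameter is $\beta^*+(\eta',\delta')'/\sqrt n$ with $\beta_2^*=0$. Let $J$ be the information matrix at $\beta^*$ and $Q$ the lower right $q\times q$ block of $J^{-1}$. We scale the candidates so that $Q$ has unit diagonal. If $\hat\beta$ is the maximum likelihood estimator in the full model, then
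$$D_n=\sqrt n\hat\beta_2\ \xrightarrow{d}\ D\sim\mathcal N(\delta,Q).$$
Thus $D$ is the limit of the vector of Wald statistics.

A *rule* is a possibly randomized map from $D$ to an estimate $\hat\delta\in\mathbb R^q$. Two classes are of special interest.

* A *subset rule* chooses a set $T$ of covariates to delete, in any manner, and refits: $\hat\delta=D-Q_{\cdot T}Q_{TT}^{-1}D_T$. This is the limit of maximum likelihood in the selected model, the case treated in [2].
* A *convex rule* minimizes $\frac12(D-d)'Q^{-1}(D-d)+\rho(d)$ over $d$, for a fixed finite convex function $\rho$. Examples are the lasso, ridge regression and the elastic net with fixed tuning parameters.

### 2.2 Ignorable selection

For a vector $w$ with $w'Qw=1$, put $g=w'(D-\hat\delta)$. We call a rule *ignorable* if, for all $\delta\in\mathbb R^q$ and all such $w$,
$$P\left(|\sqrt{1-t}\,Z+\sqrt t\,g|>z\right)\le\alpha\qquad\text{for all }t\in[0,1),\tag{1}$$
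where $Z$ is standard normal and independent of $g$. The following proposition justifies the name. Its limit law is of the type derived in [2,3].

**Proposition 1.** *Parts (i) and (ii) hold for either estimator.*

*(i) Suppose that $\sqrt n\tilde\beta_2=r(D_n,\hat Q,V)+o_p(1)$, where $\hat Q$ is consistent and $r$ is almost surely continuous at $(D,Q,V)$. Put $\hat\delta=r(D,Q,V)$. For every outcome law there are $\sigma>0$, $\omega\in\mathbb R^q$ and $v$ such that, along every local sequence,*
$$\sqrt n(\hat\tau-\tau^*)\xrightarrow{d}\sigma Z+\omega'(D-\hat\delta),\qquad \hat v^2\xrightarrow{p}v^2\ge\sigma^2+\omega'Q\omega,\tag{2}$$
*with $Z$ independent of $(D,\hat\delta)$. If the rule is ignorable, the naive interval has limiting coverage at least $1-\alpha$. Every pair $(\sigma,\omega)$ arises from some outcome law with $v^2=\sigma^2+\omega'Q\omega$.*

*(ii) Conversely, take any procedure with $\sqrt n\tilde\beta_2=O_p(1)$ under $\beta^*$. Suppose its coverage has lower limit at least $1-\alpha$ for every outcome law and local sequence. Then, for every subsequential weak limit $(D,\hat\delta)$ of $(D_n,\sqrt n\tilde\beta_2)$ under $\beta^*$, the conditional law of $\hat\delta$ given $D$ is an ignorable rule.*

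*(iii) Suppose instead that, in vector notation, $A=L\beta+\varepsilon$ and $Y=\tau^*A+y$. Here $L$ is a fixed $n\times(p+q)$ matrix of rank $p+q<n$, $\varepsilon\sim\mathcal N(0,I)$, and $y$ is independent of $\varepsilon$. Obtain $\tilde\beta_2$ by applying a rule to the least squares estimator $D=\hat\beta_2\sim\mathcal N(\beta_2,Q)$, and then fit $\beta_1$ by least squares. The G-estimation confidence set*
$$\{\tau:\ |(A-L\tilde\beta)'(Y-\tau A)|\le z|Y-\tau A|\}$$
*has coverage at least $1-\alpha$ for all $\beta$ and all laws of $y$ if and only if the rule is ignorable.*

Part (iii) is exact. In that model our results on rules therefore apply even when $q$ is proportional to $n$.

The variable $g$ is the standardized change in the effect estimate caused by selection. Up to a constant factor, its second moment decides coverage.

**Proposition 2.** *If a random variable $g$ satisfies (1), then $Eg^2\le1$. Conversely, (1) holds if*
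$$E\{g^2I(|g|\le1)\}+\frac{1}{\alpha z^2}E\{g^2I(|g|>1)\}\le1.\tag{3}$$
*In particular, it holds if $|g|\le1$ or if $Eg^2\le\alpha z^2$.*

At the 95% level, $\alpha z^2\approx0.19$. For constant $g$, the sufficiency of $|g|\le1$ is the finding of Kaplan and Liu [12], who established it numerically. Bounding non-coverage by the second moment of a random bias is an idea used by Armstrong, Kolesár and Plagborg-Møller [13].

### 2.3 Conservative variances and confidence validity

By Proposition 1(i), the naive variance is conservative for all outcome laws and local sequences exactly when $\operatorname{Var}_\delta(g)\le1$ for all $\delta$ and $w$. Subset rules can violate this.

First take $q=1$, delete the covariate when $|D|\le3$, and let $\delta=3$. Then $g=DI(|D|\le3)$ and, with errors below $10^{-6}$,
$$Eg=\tfrac32-\phi(0),\qquad Eg^2=5-6\phi(0).$$
Hence $\operatorname{Var}(g)\approx1.39$.

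Next take $Q=I$ and use the AIC to choose between deleting all candidates and deleting none. With $w=e_1$ and $\delta=\sqrt q\,e_1$, we have $g=D_1I(|D|^2\le2q)$. As $q\to\infty$, $D_1/\sqrt q\to1$ in mean square, and $P(|D|^2\le2q)\to1/2$ by the central limit theorem. Hence $\operatorname{Var}(g)\sim q/4$, and the naive variance can be too small by an arbitrarily large factor.

The argument in [2] carries a variance bound for each fixed model over to the selected model. This step fails because a data-driven choice between models with different biases creates variance of its own. The claim does hold for convex rules, for which coverage can also be settled exactly.

**Theorem 1.** *Every convex rule has $\operatorname{Var}_\delta(g)\le1$ for all $\delta$ and all $w$ with $w'Qw=1$. It is ignorable if and only if*
$$|\rho(d_1)-\rho(d_2)|\le\{(d_1-d_2)'Q^{-1}(d_1-d_2)\}^{1/2}\qquad\text{for all }d_1,d_2.\tag{4}$$

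For example, when $Q=I$ the lasso penalty $\lambda\sum_j|d_j|$ gives a conservative variance for every $\lambda\ge0$, but is ignorable only for $\lambda\le q^{-1/2}$. No nonzero ridge penalty is ignorable.

## 3 Confounder selection

### 3.1 The number of covariates that can be deleted

Let $N$ be the number of zero components of $\hat\delta$. We measure the parsimony of a rule by
$$\underline N(m)=\inf\{E_\delta N:\ \delta'Q^{-1}\delta\le m\},\qquad0\le m\le q.$$
Here $\delta'Q^{-1}\delta$ is the noncentrality of the joint Wald test of the candidates. At $m=0$ all candidates are irrelevant, and at $m=q$ their total signal may equal the noise. Ignorability is still required for all $\delta\in\mathbb R^q$.

We call $Q$ *$\kappa$-regular* if its eigenvalues lie in $[1/\kappa,\kappa]$.

**Theorem 2.** *For every $Q$ and every $0\le m\le q$:*

*(a) every ignorable convex rule has $\underline N(m)\le\sqrt q$;*

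*(b) every ignorable subset rule has $\underline N(m)\le18\,q\,(m+\sqrt q)^{-1/6}$;*

*(c) every ignorable rule has $\underline N(m)\le0.99\,q$, provided $q$ exceeds an absolute constant.*

*Conversely, for each $\kappa\ge1$ there are $c_*>0$ and $q_0$, depending only on $\kappa$ and $\alpha$, with the following property. If $q\ge q_0$ and $Q$ is $\kappa$-regular, then each of the three classes contains an ignorable rule for which $\underline N(m)$ is at least $c_*$ times the stated bound, simultaneously for all $m\in[0,q]$.*

For the procedures considered in [2], only a vanishing fraction of the candidates can thus be deleted as $q$ grows. The optimal order is $q^{11/12}$ when all are irrelevant, and $q^{5/6}$ when $m=q$.

The exponent has an informal explanation. Deleting a covariate when its Wald statistic is below a small threshold $c$ happens with probability of order $c$, and creates a bias of order $c^3\delta_j$. An unfavourable outcome law aligns these biases, to give a total of order $c^3\sqrt m$. This forces $c$ to be of order $m^{-1/6}$ at most. The term $\sqrt q$ appears because noncentralities of smaller order cannot be distinguished from zero [14]. Related lower bounds, which trade bias against variance rather than against deletions, are given in [15].

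### 3.2 Rules that attain the bounds

For (a), we use the lasso with $\lambda=(\kappa q)^{-1/2}$.

For (b), we use a symmetrized form of backward elimination, with constants $K$ and $c_0$ chosen in the Appendix. For each $M\in\{\sqrt q,2\sqrt q,4\sqrt q,\ldots\}$ with $M\le4q$, put $c=c_0M^{-1/6}$ and $\gamma=1+2/M$. Starting from $T=\emptyset$, visit $j=1,\ldots,q$ in turn and compute
$$x_j=D_j-Q_{jT}Q_{TT}^{-1}D_T,$$
$$\mu_j=E_0(D_j|D_1,\ldots,D_{j-1})-Q_{jT}Q_{TT}^{-1}D_T,\qquad s_j^2=\operatorname{Var}(D_j|D_1,\ldots,D_{j-1})/\gamma.$$
Here $x_j$ is the estimate of the $j$th coefficient in the current model. Add $j$ to $T$ with probability
$$I(|x_j|\le c)\min\{1,\exp(-2\mu_jx_j/s_j^2)\}.\tag{5}$$
The second factor is a Metropolis ratio [16] for the reflection $x_j\mapsto-x_j$. Call the resulting set *admissible* if $D'Q^{-1}D\le q+KM$. The rule deletes the largest admissible set, breaking ties by the smallest $M$. It deletes nothing if no set is admissible.

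For (c), we use *random rounding*, the unbiased sparsification device of Wangni et al. [17], with $c=2z\sqrt{\alpha/\kappa}$. If $|D_j|>c$, set $\hat\delta_j=D_j$. Otherwise, independently over $j$, set $\hat\delta_j=c\operatorname{sign}(D_j)$ with probability $|D_j|/c$, and $\hat\delta_j=0$ with the remaining probability. The retained candidates are not refitted. By (b), refitting them would destroy ignorability for large $q$.

Each rule is implemented by applying it to the Wald statistics and their estimated correlation matrix, and multiplying the result by the standard errors. The lasso is continuous, and the other two rules involve finitely many comparisons that are almost surely locally constant. Proposition 1(i) therefore applies to all three.

### 3.3 Selection by significance tests

The *threshold rule* is the subset rule with $T=\{j:|D_j|\le c\}$. Define
$$c_q=\left\{\frac{3}{2\phi(1)}\right\}^{1/3}q^{-1/6}\approx1.837\,q^{-1/6}.$$

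**Theorem 3.** *(i) There is $a_0>0$, depending only on $\kappa$ and $\alpha$, such that the threshold rule is ignorable whenever $Q$ is $\kappa$-regular and $c\le a_0c_q$.*

*(ii) Let $Q=I$ and fix $a>0$. For all sufficiently large $q$, the threshold rule is ignorable if $a<1$ and $c\le ac_q$, and is not ignorable if $a>1$ and $c\ge ac_q$. If $q\to\infty$ and $c/c_q\to\infty$, its worst-case limiting coverage tends to zero.*

*(iii) Let $Q=I$. As $q\to\infty$, the supremum of $\underline N(q)$ over all ignorable subset rules is asymptotic to*
$$\{12\phi(1)^2\}^{1/3}q^{5/6}\approx0.889\,q^{5/6},$$
*and threshold rules attain this asymptotically.*

When $Q=I$, all-subsets selection by the AIC is the threshold rule with $c=\sqrt2$. Taking $\delta_j=1$ and $w_j=q^{-1/2}$, the moments of a truncated normal give $Eg^2\approx0.318+0.095q$. By Proposition 2, the AIC is not ignorable for any $q\ge8$. Theorem 3 supports the advice to use liberal significance levels in confounder selection [18], and shows that they must become more liberal as the list of candidates grows.

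For two of the rules, the local misspecification assumption can be dropped.

**Corollary 1.** *Let the true parameters converge, at any rate, to an arbitrary $\beta^0$, and define $Q$ at $\beta^0$. Suppose that a threshold rule or random rounding is ignorable for this $Q$. Then the corresponding naive interval has coverage with lower limit at least $1-\alpha$, for every outcome law.*

## 4 Discussion

Efficient estimation of the propensity score leaves a limited amount of slack. In each direction, it can absorb a root mean squared change of at most one standard error in the fitted coefficients. The three classes in Theorem 2 use this allowance differently. Convex penalties also shrink the coefficients they retain. Refitting avoids that shrinkage but accumulates omitted-variable bias. Random rounding replaces the bias by variance, which does not accumulate over covariates in the same way.

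Several limitations remain. For the logistic model we let $n\to\infty$ with $q$ fixed, and only the normal linear model is treated in finite samples. The matching lower bounds require bounded condition number, and we have an exact constant only for subset rules with $Q=I$ and $m=q$. The negative results concern the least favourable outcome law, so they are compatible with the favourable simulations reported in [2]. By (2), selection never improves on the full model in limiting mean squared error. Our results describe how much parsimony is affordable when it is wanted for other reasons.

The upper bounds do not apply to selection that uses the outcome, but Proposition 2 remains useful there. Suppose that selection depends on the outcomes only through a consistent estimate of $\omega$, with the continuity required in Proposition 1(i). Then (2) holds with the same proof. The naive interval is therefore asymptotically valid for any such strategy that enforces $|\omega'(D-\hat\delta)|\le(\omega'Q\omega)^{1/2}$. This gives a change-in-estimate safeguard for focused procedures such as those proposed in [2].

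## Appendix

### Reduction to a normal problem

We prove Proposition 1 and Corollary 1. Let the true parameters $\beta_n$ converge, and suppose that $\sqrt n(\hat\beta_2-\tilde\beta_2)=O_p(1)$. At $(\tau^*,\beta_n)$, define
$$S=(A-\pi)L,\qquad J=E(SS'),\qquad \xi=-U/E(\partial U/\partial\tau),\qquad R=\xi-E(\xi S')J^{-1}S,$$
$$L_{2\cdot1}=L_2-J_{21}J_{11}^{-1}L_1,\qquad S_{2\cdot1}=(A-\pi)L_{2\cdot1},\qquad\omega=E(\xi S_{2\cdot1}).$$
These moments converge with $\beta_n$, and we use the same symbols for their limits. The log-likelihood is smooth and concave and $L$ is bounded, so the usual expansions of the score equations give
$$\sqrt n(\hat\beta-\beta_n)=J^{-1}n^{-1/2}\sum_iS_i+o_p(1),\qquad\hat\beta_1-\tilde\beta_1=-J_{11}^{-1}J_{12}(\hat\beta_2-\tilde\beta_2)+o_p(n^{-1/2}).$$
Differentiating the identity $E_\beta U(\tau^*,\beta)=0$ gives $E(\partial U/\partial\beta)=-E(US)$. A Taylor expansion of the estimating equation, which is linear in $\tau$, now yields
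$$\begin{aligned}\sqrt n(\hat\tau-\tau^*)&=n^{-1/2}\sum_i\xi_i-E(\xi S')\sqrt n(\tilde\beta-\beta_n)+o_p(1)\\&=n^{-1/2}\sum_iR_i+\omega'\sqrt n(\hat\beta_2-\tilde\beta_2)+o_p(1).\end{aligned}\tag{6}$$
By the law of large numbers, $\hat v^2\to v^2=E\xi^2$ in probability.

*Part (i).* Since $R$ is uncorrelated with $S$, the central limit theorem and the continuous mapping theorem give the limit in (2), with $\sigma^2=ER^2$. This is positive because $\operatorname{Var}(Y|A,L)>0$. Write $S_1=(A-\pi)L_1$. The variable $\xi$ is the orthogonal sum of $R$, its projection on $S_1$, and $\omega'QS_{2\cdot1}$. The last term has variance $\omega'Q\omega$, which proves the inequality for $v^2$.

Coverage follows from (1) with $w$ proportional to $\omega$ and $t=\omega'Q\omega/(\sigma^2+\omega'Q\omega)$. The case $\omega=0$ is immediate.

To attain a given $(\sigma,\omega)$, let
$$Y=k(L)(\omega'QL_{2\cdot1}+\varsigma\epsilon),\tag{7}$$
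where $\epsilon$ is standard normal and independent of $(A,L)$. Take $k=\pi(1-\pi)$ for the IPW estimator and $k=E\{\pi(1-\pi)\}$ for the G-estimator, with all quantities evaluated at $\beta^*$. Then $\tau^*=0$ and, at $\beta^*$,
$$\xi=\omega'QS_{2\cdot1}+R,\qquad R=\varsigma(A-\pi)\epsilon.$$
Thus $v^2=\sigma^2+\omega'Q\omega$, and $\varsigma$ can be chosen to give any $\sigma>0$.

*Part (ii).* Take $\eta=-J_{11}^{-1}J_{12}\delta$. The log-likelihood ratio against $\beta^*$ is $\delta'Q^{-1}D_n-\frac12\delta'Q^{-1}\delta+o_p(1)$. By Le Cam's third lemma [19, Theorem 6.6], the limit law of $(D_n,\sqrt n\tilde\beta_2)$ along the subsequence is its null limit reweighted by the limiting likelihood ratio. That ratio depends on $D$ alone. Hence $D\sim\mathcal N(\delta,Q)$ and the conditional law of $\hat\delta$ given $D$ is unchanged.

By contiguity, expansion (6) at $\beta^*$ also holds along this sequence. Under (7), the sum $n^{-1/2}\sum_iR_i$ is centred normal given all $(A_i,L_i)$ and $V$, with variance tending to $\sigma^2$. So (2) holds along the subsequence with $v^2=\sigma^2+\omega'Q\omega$. As $\sigma$, $\omega$ and $\delta$ are arbitrary, the assumed coverage gives (1).

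*Part (iii).* Condition on $y$. Let $H$ and $H_1$ be the projections on the columns of $L$ and $L_1$, and put $\omega=L_2'(I-H_1)y$. Then
$$y'(A-L\tilde\beta)=y'(I-H)\varepsilon+\omega'(D-\hat\delta).$$
The first term is $\mathcal N(0,\sigma^2)$ with $\sigma^2=y'(I-H)y$, and is independent of $(D,\hat\delta)$. Also $|y|^2=\sigma^2+\omega'Q\omega+|H_1y|^2$. Thus (1) gives coverage, where the case $\sigma=0$ follows by letting $t\uparrow1$ and using Fatou's lemma. Conversely, every $(\sigma,\omega)$ arises from some $y$ with $H_1y=0$.

*Corollary 1.* For both rules, $D-\hat\delta$ is bounded, so (6) applies. Pass to a subsequence along which each component of $\delta_n=\sqrt n\beta_{n2}$ converges in $[-\infty,\infty]$. The vector $D-\hat\delta$ depends on $D$ only through the indices and values of its components in $[-c,c]$. Components with an infinite limit lie outside this interval with probability tending to one. The others are jointly asymptotically normal and asymptotically independent of $n^{-1/2}\sum_iR_i$.

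The second term in (6) therefore has the same weak limit as $\omega'(D-\hat\delta)$ under $D\sim\mathcal N(\delta_n,Q)$, independently of the first term. For fixed $t<1$, the probability in (1) is the expectation of a bounded continuous function of $g$. Hence (1) passes to the limit. ∎

### Coverage and second moments

We prove Proposition 2. Put $s=\sqrt{1-t}$ and
$$\psi_s(x)=P(|sZ+x|>z)=\bar\Phi\{(z-x)/s\}+\bar\Phi\{(z+x)/s\}.$$
This function is even and increasing in $|x|$.

For necessity, note that as $t\downarrow0$,
$$\frac{\psi_s(\sqrt t\,y)-\psi_s(0)}{t}\to z\phi(z)y^2,\qquad\frac{\alpha-\psi_s(0)}{t}\to z\phi(z).$$
The first ratio is nonnegative. Hence (1) and Fatou's lemma give $Eg^2\le1$.

Sufficiency rests on three inequalities. First, $u^2\bar\Phi(u)$ decreases for $u\ge\sqrt2$, because $\bar\Phi(u)\le\phi(u)/u$. Therefore
$$2\bar\Phi(z/\sqrt b)\le\alpha b\qquad(0<b\le1).\tag{8}$$

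Second, for $\zeta\ge\sqrt3$ and $0\le r<1$,
$$P(|\sqrt{1-r^2}\,Z+r|>\zeta)\le2\bar\Phi(\zeta).\tag{9}$$
This is the inequality of [12], which we verify for completeness. With $u_\pm=(\zeta\pm r)/\sqrt{1-r^2}$, the derivative of the left side in $r$ has the sign of $(1-\zeta r)\phi(u_-)-(1+\zeta r)\phi(u_+)$. This is negative if $\zeta r\ge1$. Otherwise it is nonpositive exactly when $\zeta r/(1-r^2)\le\operatorname{artanh}(\zeta r)$. That follows by comparing power series, since $\zeta^{2k}\ge3^k\ge2k+1$.

Third,
$$\psi_s(x)\le\psi_s(0)+x^2/z^2.\tag{10}$$
For $|x|<z$, the bound $\sup_{u>0}u^3\phi(u)<1/2$ gives $\psi_s''(x)\le\{(z-x)^{-2}+(z+x)^{-2}\}/2$. Integrating twice, $\psi_s(x)-\psi_s(0)\le-\frac12\log(1-x^2/z^2)$, which proves (10) for $x^2\le z^2/2$. For $z^2/2\le x^2\le z^2$, the difference is at most $\bar\Phi\{(z-|x|)/s\}\le1/2$. For $|x|>z$, (10) is trivial.

If $|y|\le1$, put $b=1-t+ty^2$. Applying (9) with $\zeta=z/\sqrt b$, and then (8), gives
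$$\psi_s(\sqrt t\,y)\le\alpha(1-t)+\alpha ty^2.$$
For every $y$, (10) and (8) give $\psi_s(\sqrt t\,y)\le\alpha(1-t)+ty^2/z^2$. Taking expectations shows that (3) implies (1). The last assertion of the proposition uses $\alpha z^2\le1$, which is Chebyshev's inequality. ∎

### Convex penalties

From now on we use the standardized quantities
$$X=Q^{-1/2}D\sim\mathcal N(\theta,I),\qquad\theta=Q^{-1/2}\delta,\qquad h=Q^{-1/2}(D-\hat\delta).$$
Then $g=b'h$ for the unit vector $b=Q^{1/2}w$. By Proposition 2, every ignorable rule satisfies
$$E_\theta(b'h)^2\le|b|^2\qquad\text{for all }\theta,b\in\mathbb R^q.\tag{11}$$

*Proof of Theorem 1.* Put $\rho_0(\vartheta)=\rho(Q^{1/2}\vartheta)$ and $F(x)=\min_\vartheta\{\frac12|x-\vartheta|^2+\rho_0(\vartheta)\}$. By Moreau's theorem [20], $F$ is convex and differentiable, and its gradient is the 1-Lipschitz map $h(x)$. The Gaussian Poincaré inequality, $\operatorname{Var}f(X)\le E|\nabla f(X)|^2$, gives $\operatorname{Var}(g)\le1$.

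The optimality condition says that $h(x)$ is a subgradient of $\rho_0$ at $x-h(x)$. Conversely, if $u$ is a subgradient at $\vartheta$, then $h(\vartheta+u)=u$. So (4) holds exactly when $|h|\le1$ everywhere. In that case the rule is ignorable by Proposition 2.

Now suppose the rule is ignorable. By (11), the function $\bar F(\theta)=E_\theta F(X)$ has gradient $E_\theta h$ of norm at most 1. Jensen's inequality gives $F(\theta)\le\bar F(\theta)\le\bar F(0)+|\theta|$. Convexity gives $F(\theta)\ge F(x)+h(x)'(\theta-x)$ for every $x$. Letting $\theta$ tend to infinity in the direction of $h(x)$ shows that $|h(x)|\le1$. ∎

*Proof of Theorem 2(a).* We use Stein's identity as in degrees-of-freedom calculations for the lasso [21]. The Jacobian $\nabla h$ exists almost everywhere and is symmetric and nonnegative definite. The Lipschitz function $\hat\delta_j(x)=e_j'Q^{1/2}\{x-h(x)\}$ has zero gradient almost everywhere on its zero set. There, $Q^{1/2}e_j$ is an eigenvector of $\nabla h$ with eigenvalue 1. These vectors are linearly independent, so $N\le\operatorname{tr}\nabla h$ almost everywhere. Since $|h|\le1$, for every $\theta$,
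$$E_\theta N\le E_\theta\operatorname{tr}\nabla h=E_\theta\{(X-\theta)'h\}\le\sqrt q.\qquad∎$$

### Upper bounds for subset rules and general rules

Fix an ignorable rule and $0<\epsilon\le1$. Let $\bar P$ and $\bar E$ refer to the prior $\theta\sim\mathcal N(0,\epsilon^2I)$. Taking $b=\theta$ in (11) gives $\bar E(\theta'h)^2\le\epsilon^2q$. Since $\bar E(\theta|X,h)=\epsilon^2X/(1+\epsilon^2)$, Jensen's inequality yields
$$\bar E(X'h)^2\le4q/\epsilon^2.\tag{12}$$
The likelihood ratio of $\mathcal N(0,I)$ against the marginal law $\mathcal N(0,(1+\epsilon^2)I)$ has second moment $\{1+\epsilon^4/(1+2\epsilon^2)\}^{q/2}$ under the latter. By the Cauchy–Schwarz inequality, every function $f$ of $(X,h)$ therefore satisfies
$$E_0|f|\le e^{1/4}(\bar Ef^2)^{1/2}\qquad\text{when }\epsilon^2=q^{-1/2}.\tag{13}$$
Let $P_T$ be the orthogonal projection on the span of $\{Q^{1/2}e_j:j\in T\}$.

*Proof of Theorem 2(b).* For a subset rule, $h=P_TX$, so $X'h=|h|^2$. Also $N=|T|$ almost surely. For $1\le k\le q$, let $\mathcal E_k$ be the event that some set $T'$ of size $k$ has $|P_{T'}X|^2\le e^{-5}k^3/q^2$. The Chernoff bound $P(\chi_k^2\le kx)\le(ex)^{k/2}$, valid for $0<x\le1$, and a union bound give
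$$\bar P(\mathcal E_k)\le(eq/k)^k(e^{-4}k^2/q^2)^{k/2}=e^{-k}.$$
By the definition of these events,
$$N^2\le\sum_kk^2I(\mathcal E_k)+(e^5q^2|h|^2)^{2/3}.$$
Using $\sum_kk^2e^{-k}<2$, Jensen's inequality and (12), we obtain
$$\bar EN^2\le2+e^{10/3}q^{4/3}(4q/\epsilon^2)^{1/3}\le49\,q^{5/3}\epsilon^{-2/3}.$$

If $m\le\sqrt q$, then (13) gives $\underline N(m)\le E_0N\le9q^{11/12}$.

If $m>\sqrt q$, take $\epsilon^2=m/(2q)$. By Markov's inequality, the prior gives mass at least $1/2$ to $\{|\theta|^2\le m\}$. Hence $\underline N(m)\le2\bar EN\le14\cdot2^{1/6}qm^{-1/6}$.

In both cases the bound is at most $18q(m+\sqrt q)^{-1/6}$. ∎

*Proof of Theorem 2(c).* Let $T$ be the set of zero components of $\hat\delta$, and put $X^\perp=(I-P_T)X$. Since $P_Th=P_TX$,
$$X'h=|X|^2-|X^\perp|^2+h'X^\perp\ge|X|^2-|X^\perp|(|X|+|h|).$$
By (11), $E_0|h|^2\le q$. By (12) and (13), $E_0|X'h|\le3q^{3/4}$. The Cauchy–Schwarz inequality then gives, for $q\ge81$,
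$$E_0|X^\perp|^2\ge\tfrac q4(1-3q^{-1/4})^2.$$
On the other hand, $E\exp(\chi^2_k/4)=2^{k/2}$. By Jensen's inequality and summation over all possible sets $T$,
$$E_0\{|X^\perp|^2/4-(q-N)\log200\}\le\log\sum_{k=0}^q\binom qk\left(\frac{\sqrt2}{200}\right)^k\le\frac{\sqrt2\,q}{200}.$$
Hence $E_0(q-N)/q\ge(1/16-\sqrt2/200)/\log200-o(1)$, uniformly over $Q$ and ignorable rules. The constant exceeds $0.0104$. ∎

### Attainment by the lasso and by random rounding

In this subsection and the next, $Q$ is $\kappa$-regular and $\nu=\delta'Q^{-1}\delta$. If $\nu\le q$, then $|\delta|^2\le\kappa q$, so at least $q/2$ indices have $|\delta_j|\le\sqrt{2\kappa}$.

*Lasso.* With $\lambda=(\kappa q)^{-1/2}$ we have $\lambda\sum_j|d_j|\le(d'Q^{-1}d)^{1/2}$. So (4) holds, the rule is ignorable, and $|h|\le1$. In particular $|D_j-\hat\delta_j|\le1$ for all $j$.

Write $D=D^0+D_jQe_j$, where $D^0$ is independent of $D_j$. The minimizer $d^0$ of the lasso criterion subject to $d_j=0$ depends only on $D^0$. By the optimality conditions, $\hat\delta_j=0$ exactly when
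$$|D_j+e_j'Q^{-1}(D^0-d^0)|\le\lambda.$$
Given $D^0$, this is an interval of values of $D_j$ of length $2\lambda$. It lies in $[-1,1]$, because $|D_j-\hat\delta_j|\le1$. Hence $P(\hat\delta_j=0)\ge2\lambda\phi(1+|\delta_j|)$, and
$$\underline N(m)\ge\phi(1+\sqrt{2\kappa})\sqrt{q/\kappa}.$$

*Random rounding.* Given $D$, the errors $D_j-\hat\delta_j$ are independent, with mean zero and variance $|D_j|(c-|D_j|)_+\le c^2/4$. Hence $Eg^2\le|w|^2c^2/4\le\kappa c^2/4=\alpha z^2$, and the rule is ignorable. Moreover
$$P(\hat\delta_j=0)=E(1-|D_j|/c)_+\ge c\,\phi(c+|\delta_j|),$$
so $\underline N(m)\ge qc\,\phi(c+\sqrt{2\kappa})/2$. ∎

### Attainment by symmetrized elimination

Here $C$ denotes a positive constant that depends only on $\kappa$ and may change from line to line. We assume $c_0\le1$. We will use the following fact. If $x$ has density proportional to $f(x)e^{\ell x}$ on $[-c,c]$, with $f$ even, then
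$$|Ex|=\left|E\{|x|\tanh(\ell|x|)\}\right|\le c^2|\ell|.\tag{14}$$

*Step 1: a change of measure.* Fix $M$ and put $W=D'Q^{-1}D$. Let $\tilde P$ and $\tilde E$ refer to $D\sim\mathcal N(\delta/\gamma,Q/\gamma)$, with the same external randomization. Completing the square gives
$$\frac{dP_\delta}{d\tilde P}=Be^{(W-q)/M},\qquad B=e^{q/M}\gamma^{-q/2}e^{-\nu/(\gamma M)}.$$
We have $0\le q/M-(q/2)\log\gamma\le q/M^2\le1$ and $1\le\gamma\le3$. Hence
$$e^{-\nu/M}\le B\le e^{1-\nu/(3M)}.\tag{15}$$

*Step 2: one pass under $\tilde P$.* Let $T_j$ be the deleted set after step $j$ and let $I_j=I(j\in T_j)$. Let $\mathcal F_j$ be generated by $D_1,\ldots,D_j$ and $I_1,\ldots,I_j$. By the Cholesky decomposition of $Q/\gamma$, there are constants $\vartheta_j$ with $\sum_j\vartheta_j^2=\nu/\gamma$ such that, under $\tilde P$,
$$x_j\mid\mathcal F_{j-1}\sim\mathcal N(\mu_j+s_j\vartheta_j,\ s_j^2),\qquad 1/(3\kappa)\le s_j^2\le1.$$
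Thus $p_j=\tilde E(I_j|\mathcal F_{j-1})\le Cc$.

Let $f$ be the $\mathcal N(\mu_j,s_j^2)$ density. The minimum in (5) equals $\min\{1,f(-x_j)/f(x_j)\}$. Given $\mathcal F_{j-1}$ and $I_j=1$, the density of $x_j$ is therefore proportional to $\min\{f(x),f(-x)\}e^{\vartheta_jx/s_j}$ on $[-c,c]$. By (14),
$$|\tilde E(I_jx_j|\mathcal F_{j-1})|\le Cc^2p_j|\vartheta_j|.\tag{16}$$

Fix $w$ with $w'Qw=1$ and put $u=Qw$, so that $|u|^2\le\kappa$. Deleting $T_j$ gives the change $g_j=u_{T_j}'Q_{T_jT_j}^{-1}D_{T_j}$. With $T=T_{j-1}$, define the $\mathcal F_{j-1}$-measurable quantities
$$r_j=1-Q_{jT}Q_{TT}^{-1}Q_{Tj}\ge1/\kappa,\qquad a_j=(u_j-Q_{jT}Q_{TT}^{-1}u_T)/r_j.$$
The partitioned inverse formula gives
$$g_j-g_{j-1}=a_jI_jx_j,\qquad\sum_jI_jr_ja_j^2=u_{T_q}'Q_{T_qT_q}^{-1}u_{T_q}\le\kappa\sum_jI_ju_j^2.$$
Taking expectations in the second relation shows that $\tilde E\sum_jp_ja_j^2\le Cc$.

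Now decompose $g_j$ into a martingale and a predictable part. The martingale has second moment at most $c^2\tilde E\sum_ip_ia_i^2\le Cc^3$. By (16) and the Cauchy–Schwarz inequality, the square of the predictable part is at most
$$Cc^4\Big(\sum_ip_ia_i^2\Big)\Big(\sum_ip_i\vartheta_i^2\Big)\le Cc^5\nu\sum_ip_ia_i^2.$$
Therefore, for all $j$, $w$ and $\delta$,
$$\tilde Eg_j^2\le C(c^3+c^6\nu).\tag{17}$$

*Step 3: ignorability.* The squared change $g^2$ of the final rule is at most the sum over $M$ of $g_q^2I(W\le q+KM)$, where $g_q$ belongs to the pass with parameter $M$. By (15) and (17),
$$E_\delta g^2\le Ce^K\sum_Me^{-\nu/(3M)}\left(c_0^3M^{-1/2}+c_0^6\frac{\nu}{M}\right)\le Ce^Kc_0^3.$$
The last bound is uniform in $\nu$, because the values $M\ge1$ form a geometric sequence with ratio 2. Once $K$ is fixed, we choose $c_0$ so that this bound is at most $\alpha z^2$. The rule is then ignorable by Proposition 2.

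*Step 4: the number of deletions.* Let $\nu\le m\le q$, and consider the pass with $m+\sqrt q\le M<2(m+\sqrt q)$. Then $c^3+c^6\nu\le2$.

For $T=T_{j-1}$, the quantity $Q_{jT}Q_{TT}^{-1}D_T$ equals $g_{j-1}$ computed with $w=e_j$. By (17), its second moment under $\tilde P$ is at most $C$. Since
$$\mu_j=\tilde E(D_j|\mathcal F_{j-1})-s_j\vartheta_j-Q_{jT}Q_{TT}^{-1}D_T$$
and $\tilde ED_j^2\le1+\delta_j^2$, we obtain $\sum_j\tilde E(\mu_j^2+\vartheta_j^2)\le C_1q$, with $C_1$ depending only on $\kappa$.

By Markov's inequality, the expected number of indices with $\mu_j^2+\vartheta_j^2\le2C_1$ is at least $q/2$. For such an index, both the conditional density of $x_j$ and the probability (5) are at least $1/C$ on $[-c,c]$, so $p_j\ge c/C$. Hence
$$\tilde E|T_q|\ge cq/C.$$
Also, $p_j\le Cc$ gives $\tilde E|T_q|^2\le Ccq+(Ccq)^2$, which is at most $C(cq)^2$ when $cq\ge1$.

Under $\tilde P$, $\gamma W$ is noncentral $\chi^2_q$ with noncentrality $\nu/\gamma$. It follows that $|\tilde EW-q|\le2M$ and that the variance of $W$ is at most $2q+4\nu\le6M^2$. So the event $G=\{|W-q|\le KM\}$ has $\tilde P(G^c)\le10/K^2$.

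By the Cauchy–Schwarz inequality, we can now fix $K$, depending only on $\kappa$, such that
$$\tilde E\{|T_q|I(G)\}\ge cq/C\qquad\text{whenever }cq\ge1.$$
Next fix $c_0$ as in Step 3. Then fix $q_0$ so that $c_0q(4q)^{-1/6}\ge1$ for $q\ge q_0$, which ensures $cq\ge1$.

On $G$ the set $T_q$ is admissible, so $N\ge|T_q|$, and (15) gives $dP_\delta/d\tilde P\ge e^{-1-K}$. Therefore
$$E_\delta N\ge\frac{e^{-K}c_0}{C}\,q(m+\sqrt q)^{-1/6}.$$
This completes the proof of Theorem 2. ∎

### Selection by significance tests

*Proof of Theorem 3(i).* Let $c\le1$ and $u=Qw$. Write $D=\Xi+\kappa^{-1/2}Z_0$, where $\Xi\sim\mathcal N(\delta,Q-I/\kappa)$ and $Z_0\sim\mathcal N(0,I)$ are independent. Given $\Xi$, the $D_j$ are independent, and
$$(1+\Xi_j^2)P(j\in T|\Xi)\le Cc.$$
Given $\Xi$ and $T$, the variables $D_j$ with $j\in T$ remain independent. Their variances are at most $c^2$, and by (14) their means are at most $\kappa c^2|\Xi_j|$ in absolute value. Since $g=u_T'Q_{TT}^{-1}D_T$ and $|Q_{TT}^{-1}u_T|\le\kappa|u_T|$,
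$$E(g^2|\Xi,T)\le C|u_T|^2(c^2+c^4|\Xi_T|^2).$$
We have $E|u_T|^2\le Cc$. Separating diagonal and off-diagonal terms gives $E(|u_T|^2|\Xi_T|^2)\le C(c+qc^2)$. Hence $Eg^2\le C(c^3+qc^6)$. This is at most $\alpha z^2$ if $c\le a_0c_q$ and $a_0$ is small enough.

*Proof of Theorem 3(ii).* Now $g=\sum_jw_jD_jI(|D_j|\le c)$ with $|w|=1$, so $\operatorname{Var}(g)\le c^2$. The mean of $D_jI(|D_j|\le c)$ is $b(c,\delta_j)$, where
$$b(c,d)=\int_0^cx\{\phi(d-x)-\phi(d+x)\}\,dx.$$
Since $\sup|\phi'|=\phi(1)$, we have $|b(c,d)|\le\frac23\phi(1)c^3$. Hence $|Eg|\le(c/c_q)^3$.

Suppose $c\le ac_q$ with $a<1$. On $\{|g|>1\}$ we have $|g|\le|g-Eg|/(1-a^3)$. The left side of (3) is therefore at most
$$a^6+c^2+\frac{c^2}{\alpha z^2(1-a^3)^2},$$
which is below 1 for large $q$.

For the converse, take $\delta_j=1$ and $w_j=q^{-1/2}$, so that $Eg=\sqrt q\,b(c,1)$. The function $b(c,1)$ increases in $c$ and is asymptotic to $\frac23\phi(1)c^3$ as $c\to0$. If $c\ge ac_q$ with $a>1$, then $Eg\ge a^3-o(1)>1$, so the rule is not ignorable by Proposition 2. If $c/c_q\to\infty$, then $Eg\to\infty$ while $\operatorname{Var}(g)\le ED_1^2=2$. The probability in (1) then tends to one for every fixed $t\in(0,1)$.

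*Proof of Theorem 3(iii).* We have $P(|D_j|\le c)\ge2ce^{-c^2/2}\phi(\delta_j)$. If $|\delta|^2\le q$, the convexity of $x\mapsto e^{-x/2}$ gives $\sum_j\phi(\delta_j)\ge q\phi(1)$. By (ii), letting $a\uparrow1$ slowly, ignorable threshold rules attain
$$\underline N(q)\ge\{1-o(1)\}\,2\phi(1)c_qq.$$

For the upper bound, take any ignorable subset rule, and let $\bar E$ now refer to the uniform prior on $\delta\in\{-1,1\}^q$. The posterior mean of $\delta_j$ is $\tanh D_j$. With $\ell(x)=x\tanh x$, (11) gives
$$\bar E\sum_{j\in T}\ell(D_j)=\bar E(\delta'h)\le\sqrt q.$$
For every $c>0$,
$$I(j\in T)\le I(j\in T)\frac{\ell(D_j)}{\ell(c)}+\left\{1-\frac{\ell(D_j)}{\ell(c)}\right\}_+.$$
The marginal density of $D_j$ is continuous and equals $\phi(1)$ at zero, and $\ell(x)\sim x^2$ there. The last term therefore has expectation asymptotic to $\frac43\phi(1)c$ as $c\to0$. Taking $c=c_q$ and summing over $j$,
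$$\underline N(q)\le\bar EN\le\{1+o(1)\}\left\{\frac{\sqrt q}{c_q^2}+\frac43\phi(1)c_qq\right\}=\{1+o(1)\}\,2\phi(1)c_qq.$$
Finally, $2\phi(1)c_qq=\{12\phi(1)^2\}^{1/3}q^{5/6}$. ∎
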